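# Convergence of Schrödinger bridge refinement for learning drift and diffusivity from population snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger bridge refinement learns a gradient diffusion from unpaired snapshots by alternating entropic optimal transport with maximum likelihood. Guan et al. conjectured that, with infinite data, it converges to the true potential and diffusivity. We show that the conjecture is false in general and true for closely spaced snapshots. On the torus, for any bounded convex class of sufficiently smooth potentials, the iteration converges to the exact parameters from every initialization once the time gap $\tau$ is below a threshold. Three snapshots suffice. With known diffusivity, the number of iterations is bounded independently of $\tau$. With unknown diffusivity it is of order $1/(\tau T^2)$, where $T$ is the observation horizon, and this order is sharp. The threshold must depend on the data: for every small $\tau$ we construct three snapshots that trap the iteration near a prescribed wrong diffusivity, although the snapshots rule that diffusivity out. The iteration can also fail for an Ornstein–Uhlenbeck process on the line.

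**Contents.** 1 Introduction · 2 The refinement iteration · 3 Convergence of the iteration · 4 Counterexamples · 5 Conclusion and future work · A Appendix: short-time estimates

## 1 Introduction

We consider the problem of learning the potential $V$ and the diffusivity $\nu>0$ of the diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\nu}\,dB_t \tag{1.1}$$

from the laws of $X_t$ at finitely many times $0=t_0<\dots<t_N=T$. These laws are called *snapshots*. No trajectory is observed. Except in Section 4.3, the state space is the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

Such data arise whenever a measurement destroys the individual, as in single-cell sequencing [7, 13]. A standard method couples consecutive snapshots by the Schrödinger bridge of a Brownian reference. Lavenant et al. [11] justified this approach when the diffusivity is known and the observation times become dense. At a fixed time gap, the coupling depends on the reference. Several recent algorithms therefore refit the reference to the current bridge and repeat: SBIRR [14], reference fitting [15], APPEX [4] and nn-APPEX [5]; see also [3] for linear systems. APPEX and nn-APPEX refit the diffusivity as well as the drift.

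It is known that the objective of this iteration does not increase [5, Eq. (18)], and that $(V,\nu)$ is identifiable from a non-stationary flow of marginals [5, Theorem 3.2]. These facts do not prevent the iteration from stalling at wrong parameters. The classical convergence theorem for alternating entropy minimization [1] needs a convex family of reference laws, and the laws of (1.1) do not form one. Guan et al. [5, Section 4] raise the question of stalling and conjecture that the iteration converges to the truth given infinite data. We know of no proof of convergence to the true potential in a nonparametric class, even when the diffusivity is known.

We study the iteration as defined in [5, Eqs. (13)–(15)], with exact transition densities and exact minimization over a compact convex parameter set. Let $\tau$ be the smallest time gap, and let the potentials have $r\ge6$ bounded derivatives. For all $\tau$ below a threshold and every initialization, we prove (Theorem 3.3)

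$$\|V_k-V_*\|^2+|\nu_k-\nu_*|^2\le Ce^{-c\kappa k}+\frac{C\tau^{r-1}}{(1+\kappa k)^{r}},\qquad \kappa=\begin{cases}1&\text{if $\nu_*$ is known,}\\ \tau T^2&\text{if $\nu_*$ is unknown.}\end{cases}$$

The error tends to zero at fixed $\tau$, so there is no discretization bias. For finite-dimensional classes the second term is absent. Consistency of the iteration on empirical snapshots follows (Corollary 3.4). The factor $\tau T^2$ is optimal (Theorem 3.6). In particular, learning the diffusivity from three snapshots can take of order $\tau^{-3}$ iterations.

Without a condition relating the gap to the data, the conjecture fails. For every small $\tau$, we construct snapshots at times $0,2\tau,3\tau$ for which the iteration, started from a Brownian reference, stays forever near a prescribed diffusivity larger than $2\nu_*$ (Theorem 4.1). On $\mathbb R$, it fails for an Ornstein–Uhlenbeck process that the snapshots identify uniquely among quadratic potentials (Theorem 4.2).

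The convergence proof uses two tests of the Fokker–Planck equation. Testing it with the Schrödinger potential gives an exact formula for the slope of the objective toward the truth. Testing it with the error in the potential gives coercivity. The second test adapts a device of Lang and Lu [9], who evaluate the likelihood of a gradient drift from marginals by testing the equation with the candidate potential. We also use the monotonicity computation of Lasry and Lions [10].

Section 2 defines the iteration and derives the slope formula. Section 3 proves convergence, using short-time estimates from Appendix A. Section 4 gives the counterexamples, and Section 5 states what remains open.

**Notation.** Integrals and densities on $\mathbb T^d$ refer to normalized Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

| Notation | Description |
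|---|---|
| $\theta=(V,\nu)$, $\theta_*=(V_*,\nu_*)$ | candidate and true parameters |
| $h=V-V_*$, $\delta=\nu-\nu_*$ | parameter errors |
| $L=\nu\Delta-\nabla V\cdot\nabla$, $P_t$, $p_t^\theta$ | generator, semigroup and transition density for $\theta$ |
| $L^\dagger$, $P_t^\dagger$, $L_*$ | adjoints in $L^2$, and the true generator |
| $\rho_t$, $\mu_i=\rho_{t_i}$, $\tau_i=t_{i+1}-t_i$ | true marginals, snapshots and gaps |
| $\operatorname{avg}_i$ | average over $i=0,\dots,N-1$ |
| $\mathsf H^2(a,b)=\int(\sqrt a-\sqrt b)^2$ | squared Hellinger distance, which is at most the KL divergence |

## 2 The refinement iteration

### 2.1 The objective and the algorithm

**Assumption 2.1 (Model class).** $\Theta=\mathcal V\times[\nu_-,\nu_+]$ with $\nu_->0$. The set $\mathcal V$ consists of mean-zero functions. It is convex, closed under uniform limits, and bounded in $W^{r,\infty}(\mathbb T^d)$ for an integer $r\ge6$.

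**Assumption 2.2 (Data).** We have $\theta_*\in\Theta$, the functions $V_*$ and $\rho_0$ are smooth, and $\rho_0>0$. The times satisfy $\tau\le\tau_i\le\Lambda\tau$ and $T\le\bar T$, for fixed $\Lambda$ and $\bar T$. One of the following holds.

- **(K)** The diffusivity is known: $\nu_-=\nu_+$. We set $\kappa=1$.
- **(U)** The diffusivity is unknown, $N\ge2$, and $\rho_0$ is not the invariant density of $\theta_*$. We set $\kappa=\tau T^2$.

Non-stationarity is necessary in case (U), because multiplying $V_*$ and $\nu_*$ by the same factor preserves the invariant density [5].

For a family $\gamma=(\gamma_i)$ in which $\gamma_i$ couples $\mu_i$ and $\mu_{i+1}$, define

$$F(\gamma,\theta)=\operatorname{avg}_i\mathrm{KL}(\gamma_i\,\|\,\mu_i\otimes p^\theta_{\tau_i}),\qquad J(\theta)=\min_\gamma F(\gamma,\theta)=\operatorname{avg}_iJ_i(\theta).$$

By the chain rule, $NF$ is the relative entropy, at the observation times, of the Markov chain with couplings $\gamma_i$ with respect to (1.1) started from $\mu_0$. Note that $J(\theta)=0$ exactly when $\theta$ reproduces all the snapshots.

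> **Algorithm 1 (Schrödinger bridge refinement [5]).** Choose $\theta_0\in\Theta$. For $k=0,1,\dots$:
>
> 1. $\gamma^k=\arg\min_\gamma F(\gamma,\theta_k)$;
> 2. $V_{k+1}\in\arg\min_{V\in\mathcal V}F(\gamma^k,V,\nu_k)$;
> 3. $\nu_{k+1}\in\arg\min_{\nu\in[\nu_-,\nu_+]}F(\gamma^k,V_{k+1},\nu)$.

The minimizers in steps 2 and 3 exist, because $\Theta$ is compact in $C^2\times\mathbb R$ and $\log p_t^\theta(x,y)$ is jointly continuous by (A.5). Ties may be broken arbitrarily. By construction,

$$J(\theta_{k+1})\le F(\gamma^k,\theta_{k+1})\le F(\gamma^k,V_{k+1},\nu_k)\le J(\theta_k). \tag{2.1}$$

Unless stated otherwise, positive constants $c,C$ and the meaning of "small $\tau$" depend only on $d,r,\Theta,\Lambda,\bar T,\theta_*$ and the initial density. They never depend on $\tau$, $N$, $k$ or the candidate $\theta$.

### 2.2 The bridge on one interval

When working on a single interval $[t_i,t_{i+1}]$, we shift it to $[0,\tau]$, writing $\tau$ for $\tau_i$. This changes estimates only by factors that depend on $\Lambda$. The symbol $\iint$ then denotes integration over $[0,\tau]\times\mathbb T^d$.

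We use the classical solution of the Schrödinger system [8, 12]. For a positive continuous kernel and positive continuous marginal densities on a compact space, the optimal coupling is unique and has the form $\gamma_i(x,y)=a(x)p_\tau^\theta(x,y)b(y)$, with $a,b$ positive and continuous. The relations $a=\rho_0/P_\tau b$ and $b=\rho_\tau/P_\tau^\dagger a$, with parabolic regularity, give $a,b\in C^4$.

Put $\varphi_t=\log P_{\tau-t}b$ and $m_t=e^{\varphi_t}P_t^\dagger a$. Then

$$\partial_t\varphi+L\varphi+\nu|\nabla\varphi|^2=0,\qquad \partial_tm=L^\dagger m-2\nu\nabla\cdot(m\nabla\varphi),\qquad m_0=\rho_0,\quad m_\tau=\rho_\tau. \tag{2.2}$$

The *bridge* is the diffusion with drift $-\nabla V+2\nu\nabla\varphi_t$, diffusivity $\nu$ and initial density $\rho_0$. Its marginals are $m_t$ and its endpoint law is $\gamma_i$.

The density of $\gamma_i$ with respect to $\rho_0\otimes p_\tau^\theta$ is $e^{\varphi_\tau(y)-\varphi_0(x)}$. Integrating its logarithm, and differentiating $\int\varphi_tm_t$, gives

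$$J_i=\int\varphi_\tau\rho_\tau-\int\varphi_0\rho_0=\nu\iint m|\nabla\varphi|^2. \tag{2.3}$$

For any coupling $\gamma'$ of the same marginals and any bounded function $g$,

$$\mathrm{KL}(\gamma'\|\rho_0\otimes p_\tau^\theta)=\mathrm{KL}(\gamma'\|\gamma_i)+J_i, \tag{2.4}$$

$$J_i\ge\int g\rho_\tau-\int\rho_0\log P_\tau e^g. \tag{2.5}$$

The first relation follows from the form of the density. The second is the Donsker–Varadhan inequality applied to $g(y)-\log P_\tau e^g(x)$.

The true marginals also solve an equation with the candidate generator:

$$\partial_t\rho=L^\dagger\rho-\nabla\cdot(\rho\nabla\psi),\qquad \psi_t:=h+\delta\log\rho_t. \tag{2.6}$$

They are therefore the marginals of the diffusion with drift $-\nabla V+\nabla\psi_t$ and diffusivity $\nu$. Its endpoint law is an admissible coupling. Girsanov's theorem and data processing give

$$J_i\le\frac1{4\nu}\iint\rho|\nabla\psi|^2\le C\tau. \tag{2.7}$$

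### 2.3 The slope toward the truth

Define

$$A_i=\iint m\nabla\varphi\cdot\nabla h,\qquad B_i=-\delta\iint m(\Delta\varphi+|\nabla\varphi|^2),\qquad M_i=\iint m|\nabla h|^2,$$

and let $A,B,M$ be their averages over $i$.

**Theorem 2.3 (Slope formula).** Let $\gamma$ be optimal for $\theta\in\Theta$. For $0\le s\le1$,

$$F(\gamma,V-sh,\nu)\le J(\theta)-sA+\frac{s^2}{4\nu}M,\qquad \delta\,\partial_\nu F(\gamma,\theta)=B. \tag{2.8}$$

Moreover,

$$A_i+B_i=\iint(\nu_*m+\nu\rho)|\nabla\varphi|^2+\iint\nabla\varphi\cdot\Big[(m-\rho)\nabla\psi+\delta\,m\nabla\log\frac m\rho\Big]. \tag{2.9}$$

*Proof.* The relative entropy of the bridge with respect to the diffusion with parameters $(V-sh,\nu)$ is $\frac1{4\nu}\iint m|2\nu\nabla\varphi-s\nabla h|^2$. Data processing and (2.3) give the inequality in (2.8).

By Duhamel's formula, the $\nu$-derivative of the $i$-th term of $F$, with $\gamma_i$ held fixed, is

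$$-\int a\,(\partial_\nu P_\tau)b=-\iint(P_t^\dagger a)\,\Delta e^{\varphi_t}=-\iint m(\Delta\varphi+|\nabla\varphi|^2).$$

This gives the identity in (2.8).

Let $\dot L=L-L_*=\delta\Delta-\nabla h\cdot\nabla$. Test the true Fokker–Planck equation with $\varphi$. By (2.2) and (2.3),

$$\nu\iint m|\nabla\varphi|^2=J_i=\iint\rho(\partial_t\varphi+L_*\varphi)=-\iint\rho\dot L\varphi-\nu\iint\rho|\nabla\varphi|^2.$$

Since $A_i+B_i=-\iint m\dot L\varphi-\delta\iint m|\nabla\varphi|^2$, we obtain

$$A_i+B_i=\iint(\nu_*m+\nu\rho)|\nabla\varphi|^2-\iint(m-\rho)\dot L\varphi.$$

Integration by parts turns the last term into $\iint\nabla\varphi\cdot[(m-\rho)\nabla h+\delta\nabla(m-\rho)]$. By the definition of $\psi$, this is the last term of (2.9). ∎

## 3 Convergence of the iteration

Assumptions 2.1 and 2.2 hold throughout this section. Snapshots a time $\tau$ apart measure the low frequencies of the potential in $H^1$ and the high frequencies only in $L^2$. This leads to the seminorm

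$$[f]^2=\sum_{n\in\mathbb Z^d}\frac{\tau|n|^2}{1+\tau|n|^2}|\hat f_n|^2.$$

For $\tau\le1$, it satisfies $\frac\tau2\|f-\int f\|^2\le[f]^2\le\tau\|\nabla f\|^2$.

Let $s_i$ be the midpoint of the $i$-th interval. Put $f_i=\psi_{s_i}$, and let $H_i$ be the supremum of $\mathsf H(m_t,\rho_t)$ over that interval.

**Proposition 3.1 (Coercivity).** For small $\tau$ and all $\theta\in\Theta$,

$$\operatorname{avg}_i[f_i]^2+\tau T^2\delta^2+\operatorname{avg}_iH_i^2\le CJ(\theta).$$

*Proof.* We first show that

$$\operatorname{avg}_i[f_i]^2\ge c\tau T^2\delta^2. \tag{3.1}$$

This is trivial in case (K). In case (U), the operator $L_*$ is self-adjoint for its invariant density and has discrete spectrum. Since $\rho_0$ is not invariant, some eigenfunction $\phi$ with eigenvalue $-\lambda<0$ has $\int\phi\rho_0\ne0$. From $\int\phi\rho_t=e^{-\lambda t}\int\phi\rho_0$ we get $\|\rho_s-\rho_t\|\ge c|s-t|$ on $[0,\bar T]$.

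For $g=\log(\rho_s/\rho_t)$, boundedness of the densities gives

$$\Big\|g-\int g\Big\|\,\|\rho_s-\rho_t\|\ge\int g(\rho_s-\rho_t)\ge c\|\rho_s-\rho_t\|^2.$$

Hence $[f_i-f_j]^2\ge c\tau\delta^2(s_i-s_j)^2\ge c\tau^3\delta^2(i-j)^2$, and

$$\operatorname{avg}_i[f_i]^2\ge\frac1{2N^2}\sum_{i,j}[f_i-f_j]^2\ge c\tau^3(N^2-1)\delta^2.$$

This proves (3.1), because $N\ge2$ and $T\le\Lambda N\tau$.

Lemma A.1 gives $J\ge c\operatorname{avg}_i[f_i]^2-C\delta^2\tau^5$. Since $T\ge\tau$, inequality (3.1) absorbs the last term for small $\tau$. This bounds the first two terms in the statement.

By data processing along the bridge, $\mathsf H^2(m_t,P_t^\dagger\rho_0)\le J_i$ on each interval. By Lemma A.1 and the lower bound on $\rho$, we also have $\mathsf H^2(\rho_t,P_t^\dagger\rho_0)\le C([f_i]^2+\delta^2\tau^4)$. The triangle inequality and averaging bound the third term. ∎

The next inequality excludes spurious fixed points. Inequalities of this form are called weak quasi-convexity in [6].

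**Proposition 3.2.** For small $\tau$ and all $\theta\in\Theta$, we have $A+B\ge cJ(\theta)$.

*Proof.* Let $I_i=\iint(m+\rho)|\nabla\varphi|^2$, so that $I_i\ge J_i/\nu_+$. The first term of (2.9) is at least $\nu_-I_i$.

For the second term, use $|\nabla\psi|\le C$, the factorization $m-\rho=(\sqrt m-\sqrt\rho)(\sqrt m+\sqrt\rho)$, and Lemma A.2. By Cauchy–Schwarz, its absolute value is at most $C\sqrt{I_i}\,(\sqrt\tau H_i+|\delta|\tau^2)$. Young's inequality gives

$$A_i+B_i\ge cJ_i-C(\tau H_i^2+\delta^2\tau^4).$$

By Proposition 3.1 and $T\ge\tau$, the subtracted term has average at most $C\tau J$. ∎

### 3.1 Error bounds for the iterates

Write $\operatorname{err}(\theta)=\|V-V_*\|^2+|\nu-\nu_*|^2$.

**Theorem 3.3 (Global convergence).** There are $\bar\tau,c,C>0$ such that, for $\tau\le\bar\tau$ and every $\theta_0\in\Theta$, Algorithm 1 satisfies

$$\operatorname{err}(\theta_k)\le\varepsilon_k:=Ce^{-c\kappa k}+C\tau^{r-1}(1+\kappa k)^{-r}\qquad(k\ge0).$$

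If $\mathcal V$ lies in a finite-dimensional space, the second term can be omitted.

*Proof.* We take $\bar\tau$ small enough that $\kappa\le1$.

*Step 1: descent.* Fix $k\ge1$ with $J(\theta_k)>0$. Evaluate $J,A,B,M,h,\delta$ at $\theta_k$, and set $D=J(\theta_{k-1})-J(\theta_{k+1})$.

By convexity, $V_k-sh\in\mathcal V$ for $0\le s\le1$. Thus (2.1) and (2.8) give $A\le D/s+CsM$ for $0<s\le1$. Optimizing in $s$ yields

$$A\le C(D+\sqrt{DM}). \tag{3.2}$$

The value $\nu_k$ minimizes $F(\gamma^{k-1},V_k,\cdot)$ over an interval containing $\nu_*$. Hence $\delta\,\partial_\nu F(\gamma^{k-1},\theta_k)\le0$, and (2.8) gives

$$B\le|\delta|\operatorname{avg}_i\Big|\int\partial_\nu\log p_{\tau_i}^{\theta_k}\,d(\gamma_i^k-\gamma_i^{k-1})\Big|.$$

By Lemma A.3 and (2.7), the integrand has second moment at most $C$ under both couplings. Each integral is therefore at most $C\,\mathsf H(\gamma_i^{k-1},\gamma_i^k)$ in absolute value. By (2.4) and (2.1),

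$$\operatorname{avg}_i\mathrm{KL}(\gamma_i^{k-1}\|\gamma_i^k)=F(\gamma^{k-1},\theta_k)-J(\theta_k)\le D.$$

It follows that

$$B\le C|\delta|\sqrt D. \tag{3.3}$$

Finally, $m\le2\rho+2(\sqrt m-\sqrt\rho)^2$ and Proposition 3.1 give $M\le C\tau(\|\nabla h\|^2+J)$. Combining this with (3.2), (3.3) and Proposition 3.2, we obtain

$$D\ge\frac{cJ^2}{J+\tau\|\nabla h\|^2+\delta^2}. \tag{3.4}$$

*Step 2: a scalar recursion.* Let $E=J/\tau$ in case (K), and $E=J/(\tau T^2)$ in case (U). Since $h=f_i-\delta\log\rho_{s_i}$, Proposition 3.1 gives in both cases

$$[h]^2\le C\tau E,\qquad \operatorname{err}(\theta)\le CE. \tag{3.5}$$

Split $h$ at frequency $\tau^{-1/2}$, and interpolate the high part between $L^2$ and $H^r$. With $\eta=\tau^{r-1}$, this gives

$$\|\nabla h\|^2\le2\tau^{-1}[h]^2+C[h]^{2-2/r}\le CE\big(1+(\eta/E)^{1/r}\big).$$

In a finite-dimensional class, $\|\nabla h\|\le C\|h\|$, so we may take $\eta=0$.

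The denominator of (3.4) is also at most $C\tau$ in case (K), and at most $C$ in case (U). Using both bounds on it, and writing $E_k=E(\theta_k)$, we get

$$E_{k-1}-E_{k+1}\ge\alpha\,\Phi(E_k),\qquad \Phi(x)=\max\Big\{x^2,\frac{x}{1+(\eta/x)^{1/r}}\Big\},\qquad \alpha=c\kappa.$$

With $\Phi(0)=0$, this also holds when $E_k=0$. By (2.7), $\kappa E_0\le C$. We decrease $c$ so that $\alpha\le1$ and $\alpha E_0\le1$.

*Step 3: solving the recursion.* The sequence $x_j=E_{2j}$ satisfies $x_{j+1}+\alpha\Phi(x_{j+1})\le x_j$. Since $\Phi$ is increasing, $x_j$ stays below any sequence $y_j$ that starts above it and satisfies $y_j-y_{j+1}\le\alpha\Phi(y_{j+1})$.

The choice $y_j=2/(\alpha(j+2))$ shows that $x_{j_0}\le1$ for $j_0=\lceil2/\alpha\rceil$. Now fix $n\ge0$.

- If $x_{j_0+n}\ge\eta$, then $\Phi(x_j)\ge x_j/2$ up to that index. Hence $x_{j_0+n}\le(1+\alpha/2)^{-n}$.
- Otherwise, compare the next $n$ terms with $y_j=\eta(1+c'\alpha j)^{-r}$, where $c'=1/(r2^{r+2})$. This is admissible because $\Phi(x)\ge\frac12\eta^{-1/r}x^{1+1/r}$ for $x\le\eta$.

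In either case,

$$x_{j_0+2n}\le(1+\alpha/2)^{-n}+\eta(1+c'\alpha n)^{-r}.$$

For $k\ge4j_0+8$, take $n=\lfloor(k-2j_0)/4\rfloor\ge k/8$ and use (3.5). For smaller $k$ we have $\kappa k\le C$, and the claim follows from boundedness of $\Theta$. ∎

Algorithm 1 also applies to empirical snapshots. Step 1 is then entropic optimal transport with cost $-\log p^\theta_{\tau_i}$ and unit regularization. Steps 2 and 3 maximize $\sum_i\int\log p^\theta_{\tau_i}\,d\gamma_i$.

**Corollary 3.4 (Empirical snapshots).** Let $\tau\le\bar\tau$. Let $\hat\theta_k^{\,n}$ be the iterates computed from the first $n$ terms of an i.i.d. sequence from each $\mu_i$, with arbitrary initializations. Almost surely, for every $K$,

$$\limsup_{n\to\infty}\ \sup_{k\ge K}\operatorname{err}(\hat\theta_k^{\,n})\le\varepsilon_K.$$

*Proof.* Almost surely the empirical measures $\hat\mu_i$ converge weakly to $\mu_i$. Take any subsequence of $n$ and any indices $k_n\ge K$. By compactness, we may assume that the blocks $(\hat\theta^{\,n}_{k_n-K},\dots,\hat\theta^{\,n}_{k_n})$ converge.

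Each optimal coupling has density $e^{u(x)+v(y)}p^\theta_{\tau_i}(x,y)$ with respect to $\hat\mu_i\otimes\hat\mu_{i+1}$. Here $e^{-u(x)}=\int p^\theta_{\tau_i}(x,y)e^{v(y)}\hat\mu_{i+1}(dy)$, and similarly for $v$. These formulas extend $u,v$ to equicontinuous families on the torus. The families are bounded after normalizing $u(0)=0$.

Along a further subsequence, the couplings thus converge weakly to couplings of the same product form with the true marginals. These are optimal by the computation in (2.4). The inequalities defining steps 2 and 3 pass to the limit, since the log-densities converge uniformly. The limit block is therefore a run of $K$ iterations on the exact snapshots, and Theorem 3.3 applies to it. ∎

**Remark 3.5 (A convex drift step).** The proof of Theorem 3.3 uses step 2 only through the upper bound in (2.8). The theorem therefore also holds when the potential is fitted to whole bridge paths. That step minimizes, over $U\in\mathcal V$, the quadratic functional

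$$\sum_i\Big\{\iint m\,(|\nabla U|^2-2\nu\Delta U)+2\int U(\mu_{i+1}-\mu_i)\Big\}.$$

This is the analogue, for an external potential, of the error functional in [9].

### 3.2 Optimality of the rate

A coupling carries information of order one about the diffusivity, whereas the snapshots carry much less. As with the EM algorithm [2], this forces small steps.

**Theorem 3.6 (Lower bound).** There are $\hat\tau,C_0>0$, depending only on $d,\Theta,\Lambda$, such that if $\tau\le\hat\tau$ and $J(\theta_0)\le1$, then

$$|\nu_{k+1}-\nu_k|^2\le C_0\big(J(\theta_k)-J(\theta_{k+1})\big)\qquad(k\ge0). \tag{3.6}$$

In case (U), suppose that $V_0=V_*-(\nu_0-\nu_*)(\log\rho_0-\int\log\rho_0)$ belongs to $\mathcal V$. Then, for small $\tau$,

$$|\nu_k-\nu_*|\ge\tfrac12|\nu_0-\nu_*|\qquad\text{for all }k\le\frac{c}{\tau T^2}.$$

Such an initialization with $\nu_0\ne\nu_*$ exists whenever $\mathcal V$ is a ball with $V_*$ in its interior.

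*Proof.* Let $\mathsf d$ be the distance on the torus. By Lemma A.3 and $J(\theta_k)\le1$, we have $\operatorname{avg}_i\gamma_i^k(\mathsf d>1)\le C\tau$. The second derivative bound in that lemma then shows that $\lambda\mapsto F(\gamma^k,V_{k+1},1/\lambda)$ is strongly convex, uniformly for $\tau\le\hat\tau$. Its constrained minimizer is $1/\nu_{k+1}$, so (2.1) gives (3.6).

Summing (3.6) and applying Cauchy–Schwarz gives $|\nu_k-\nu_0|^2\le C_0kJ(\theta_0)$. For the stated initialization, $\nabla\psi_t=(\nu_0-\nu_*)\nabla\log(\rho_t/\rho_0)$ on $[0,T]$. By (2.7), $J(\theta_0)\le C\tau T^2(\nu_0-\nu_*)^2$, and the claim follows. ∎

## 4 Counterexamples

Both examples use three snapshots, at times $0,2\tau,3\tau$, of a population close to equilibrium. To leading order, $J$ is then a sum of scalar least squares problems.

### 4.1 A scalar least squares problem

For $0<q<1$, put $(q_0,q_1)=(q^2,q)$ and

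$$Q(v)=\sum_{i=0}^1\frac{\big(y_{i+1}-q_iy_i-(1-q_i)v\big)^2}{1-q_i^2}.$$

Minimizing this quadratic gives

$$\min_vQ=\frac{\big((1+q)(y_1-y_2)-q^2(y_0-y_1)\big)^2}{2(1+q)(1-q^3)}.$$

Adding a constant to all the $y_i$ shifts the minimizer by that constant and leaves the minimum unchanged. For $(y_0,y_1,y_2)=(1,q_*^2,q_*^3)$, the minimum is

$$g(q_*,q)=\frac{(1-q_*)^2(q_*-q)^2(q_*+q+q_*q)^2}{2(1+q)(1-q^3)}.$$

Set $G_n(\nu)=g(e^{-n^2\nu_*\tau},e^{-n^2\nu\tau})$. This function vanishes only at $\nu_*$. We use two consequences of the formula:

$$\frac{g(q_*,q)}{g(q_*,0)}=\frac{\big(1+q-(1+q_*)q^2/q_*^2\big)^2}{(1+q)(1-q^3)}=1+q+o(q)\qquad\text{as }q/q_*^2\to0, \tag{4.1}$$

$$\tau^{-3}G_1(\nu)\to\frac{3\nu_*^2(\nu-\nu_*)^2}{4\nu}\qquad\text{as }\tau\to0. \tag{4.2}$$

By (4.1), once the reference mixes much faster than the truth, a still larger diffusivity improves the fit.

### 4.2 A trap at a prescribed diffusivity

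**Theorem 4.1.** Let $\mathcal V$ consist of the mean-zero functions in a closed ball of positive radius about $0$ in $W^{r,\infty}(\mathbb T^d)$. Fix

$$\nu_-\le\nu_*,\qquad 2\nu_*<\nu_a<\nu_b<\nu_c\le\nu_+.$$

For every sufficiently small $\tau$, there are a smooth $V_*\in\mathcal V$ and a smooth, positive, non-invariant $\rho_0$ with the following properties.

1. Algorithm 1, started from $\theta_0=(0,\nu_b)$, satisfies $\nu_a<\nu_k<\nu_c$ for all $k$.
2. The infimum of $J$ over $\mathcal V\times[\nu_a,\nu_c]$ is positive. Thus no parameter in this set reproduces the snapshots.

*Proof.* *Step 1: construction.* By (4.2), for small $\tau\le\hat\tau$ we have $G_1(\nu_a)<G_1(\nu_b)<G_1(\nu_c)$. Fix such a $\tau$.

Since $\nu_a>2\nu_*$, expansion (4.1) applies as $n\to\infty$. It shows that $G_n(\nu_a)>G_n(\nu_b)>G_n(\nu_c)$ for large $n$, and that the ratio of the second drop to the first tends to zero. We can therefore fix $n\ge2$ and $\omega>0$ with

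$$\frac{G_n(\nu_b)-G_n(\nu_c)}{G_1(\nu_c)-G_1(\nu_b)}<\omega^2<\frac{G_n(\nu_a)-G_n(\nu_b)}{G_1(\nu_b)-G_1(\nu_a)}.$$

The function $G=\omega^2G_1+G_n$ then satisfies

$$G(\nu_b)<\min\{G(\nu_a),G(\nu_c)\}. \tag{4.3}$$

Let $e_j=\sqrt2\cos(jx_1)$ and $\mathcal S=\operatorname{span}(e_1,e_n)$. For $u\in\mathcal S$ and small $\epsilon>0$, take

$$V_*=-\epsilon\nu_*u,\qquad \rho_0=1+\epsilon(u+\omega e_1+e_n).$$

The Fokker–Planck equation gives, uniformly in space,

$$\mu_i=1+\epsilon y_i+O(\epsilon^2),\qquad y_i=u+\omega e^{-\nu_*t_i}e_1+e^{-n^2\nu_*t_i}e_n.$$

With $S_i=e^{\nu\tau_i\Delta}$, define for $v\in\mathcal S$

$$w_i(v)=y_{i+1}-S_iy_i-(1-S_i)v,\qquad \mathcal Q(v,\nu)=\sum_{i=0}^1\big\langle w_i(v),(1-S_i^2)^{-1}w_i(v)\big\rangle.$$

By Section 4.1, $\min_v\mathcal Q(v,\nu)=G(\nu)$, and changing $u$ translates the minimizer. We choose $u$ so that the minimizer at $\nu_b$ is $0$.

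From now on, only $\epsilon$ varies. Constants may depend on everything fixed so far, and $o(\cdot)$ refers to $\epsilon\to0$.

*Step 2: the initial value.* Take $\theta=\theta_0$, and write $\mu_i=1+\epsilon y_i^\epsilon$. Set $\beta=(1-S_i^2)^{-1}(y^\epsilon_{i+1}-S_iy^\epsilon_i)$, where the inverse acts on mean-zero functions. For small $\epsilon$,

$$p^{\theta_0}_{\tau_i}(x,x')\big(\mu_i(x)+\epsilon(\beta(x')-S_i\beta(x))\big)$$

is positive and has marginals $\mu_i,\mu_{i+1}$. Its relative entropy with respect to $\mu_i\otimes p^{\theta_0}_{\tau_i}$ is $\frac{\epsilon^2}2\langle\beta,(1-S_i^2)\beta\rangle+O(\epsilon^3)$. Averaging over the two intervals gives

$$J(\theta_0)\le\tfrac14\epsilon^2\big(G(\nu_b)+o(1)\big). \tag{4.4}$$

*Step 3: a lower bound over all potentials.* Fix $C_1>0$. We claim that, uniformly over $\theta\in\Theta$ with $J(\theta)\le C_1\epsilon^2$,

$$J(\theta)\ge\tfrac14\epsilon^2\big(G(\nu)-o(1)\big). \tag{4.5}$$

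The kernels are bounded above and below, since $\tau$ is fixed. Data processing therefore gives $\|\mu_2-P_\tau^\dagger\mu_1\|^2\le CJ$, so $\|1-P_\tau^\dagger1\|\le C\epsilon$. The kernel $\mathsf k(x,x')=e^{-V(x)/\nu}p_\tau^\theta(x,x')$ is symmetric. Hence

$$\langle V,1-P_\tau^\dagger1\rangle=\frac12\int\big(e^{V(x)/\nu}-e^{V(x')/\nu}\big)\big(V(x)-V(x')\big)\,\mathsf k(x,x')\,dx\,dx'\ge c\|V\|^2.$$

Thus $\|V\|\le C\epsilon$. Interpolation gives $\|\nabla V\|^2\le C\epsilon^{2-2/r}=o(\epsilon)$, and compactness gives $\|V\|_{C^2}=o(1)$.

Let $v$ be the orthogonal projection of $-V/(\epsilon\nu)$ onto $\mathcal S$, and put $\beta_i=(1-S_i^2)^{-1}w_i(v)$. These functions lie in a bounded subset of $\mathcal S$. Duhamel's formula reads

$$\int\mu_iP_{\tau_i}\beta_i=\int\mu_iS_i\beta_i-\int_0^{\tau_i}\!\!\int(P_t^\dagger\mu_i)\,\nabla V\cdot\nabla e^{\nu(\tau_i-t)\Delta}\beta_i\,dx\,dt.$$

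The $L^2$ energy estimate gives $\|P_t^\dagger\mu_i-1\|\le C(\epsilon+\|\nabla V\|)$. Replacing $P_t^\dagger\mu_i$ by $1$ therefore costs $o(\epsilon)$. After this replacement, the double integral equals $\nu^{-1}\langle V,(1-S_i)\beta_i\rangle$. We obtain

$$\int\beta_i\mu_{i+1}-\int\mu_iP_{\tau_i}\beta_i=\epsilon\langle\beta_i,w_i(v)\rangle+o(\epsilon).$$

Apply (2.5) with test function $\epsilon\beta_i$ and expand to second order. Since $V\to0$ in $C^2$, the conditional variance of $\beta_i$ has mean $\langle\beta_i,(1-S_i^2)\beta_i\rangle+o(1)$. Hence

$$J_i\ge\epsilon^2\Big(\langle\beta_i,w_i(v)\rangle-\tfrac12\langle\beta_i,(1-S_i^2)\beta_i\rangle-o(1)\Big).$$

Averaging gives $J\ge\frac14\epsilon^2(\mathcal Q(v,\nu)-o(1))$, which proves (4.5).

*Step 4: trapping.* By (2.1), (4.4) and (4.5), we have $G(\nu_k)\le G(\nu_b)+o(1)$ uniformly in $k$. By (4.3), for small $\epsilon$ the iterates avoid fixed neighbourhoods of $\nu_a$ and $\nu_c$. By (3.6), each step satisfies $|\nu_{k+1}-\nu_k|\le C\epsilon$, so the iterates cannot jump over these neighbourhoods. This proves the first assertion. The second follows from (4.5), since $G>0$ on $[\nu_a,\nu_c]$. ∎

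The frequency $n$ in this example grows as $\tau$ decreases. Thus the threshold in Theorem 3.3 cannot be chosen independently of the data.

### 4.3 An Ornstein–Uhlenbeck process on the line

Consider (1.1) on $\mathbb R$ with $V(x)=ax^2/2-bx$, where $a,\nu\in[\nu_-,\nu_+]$ and $|b|\le1$. Let the truth be $a=\nu=\nu_*\in[\nu_-,\nu_+]$ and $b=0$, with $\rho_0=\mathcal N(\epsilon,1)$.

**Theorem 4.2.** For every $\tau,\nu_*>0$ there is $\bar\nu>\nu_*$ with the following property. Suppose $\bar\nu<\nu_0\le\nu_+$ and $\epsilon>0$ is small enough. Then the truth is the only parameter in this class that reproduces the three snapshots. Nevertheless, for some initial potential, Algorithm 1 satisfies $\nu_k>\bar\nu$ for all $k$.

*Proof.* The snapshots are $\mathcal N(\epsilon y_i,1)$ with $y_i=e^{-\nu_*t_i}$. The transition law from $x$ is Gaussian with mean $q_ix+(1-q_i)b/a$ and variance $\sigma_i^2=\nu(1-q_i^2)/a$, where $q_i=e^{-a\tau_i}$. Centring a coupling shows that

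$$J_i=j_i(a,\nu)+\frac{\big(\epsilon y_{i+1}-q_i\epsilon y_i-(1-q_i)b/a\big)^2}{2\sigma_i^2},$$

where $j_i$ is the value for $\epsilon=b=0$. We have $j_i=0$ when $a=\nu$. By data processing,

$$j_i\ge\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,q_i^2+\sigma_i^2)\big)\ge c(a-\nu)^2.$$

Section 4.1 now gives

$$J\ge c(a-\nu)^2+\frac{\epsilon^2a}{4\nu}G_1(a), \tag{4.6}$$

with $c$ independent of $\epsilon$. So $J=0$ forces $a=\nu=\nu_*$, and then $b=0$.

By (4.1), $\partial_qg(q_*,0)>0$. Hence $G_1$ is strictly decreasing on $[\bar\nu,\infty)$ for some $\bar\nu>\nu_*$. Start from $a=\nu=\nu_0$ and the minimizing value of $b$, which is $O(\epsilon)$. Then $J(\theta_0)=\epsilon^2G_1(\nu_0)/4$. By (2.1) and (4.6), $G_1(\nu_k)\le G_1(\nu_0)+O(\epsilon)$ uniformly in $k$. The iterates thus avoid a fixed neighbourhood of $\bar\nu$.

Both $F(\gamma^k,\theta_k)$ and $F(\gamma^k,\theta_{k+1})$ are $O(\epsilon^2)$. By Pinsker's inequality, the laws $\mathcal N(0,1)\otimes p_\tau^{\theta_k}$ and $\mathcal N(0,1)\otimes p_\tau^{\theta_{k+1}}$ are within $O(\epsilon)$ in total variation. The map from the parameter to this law is continuous and injective on a compact set. Therefore $\sup_k|\nu_{k+1}-\nu_k|\to0$ as $\epsilon\to0$, and the iterates cannot cross $\bar\nu$. ∎

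## 5 Conclusion and future work

Exact marginals and identifiability do not guarantee that Schrödinger bridge refinement finds the true dynamics. On the torus, sufficiently close snapshots do guarantee it, from every initialization and over nonparametric classes. Learning the diffusivity multiplies the worst-case number of iterations by a factor of order $1/(\tau T^2)$.

Our results leave the following questions open.

- **Other model classes.** Theorem 3.3 needs a compact state space and a convex class. It does not cover $\mathbb R^d$ or a fixed neural network architecture. The counterexamples also concern compact convex classes.
- **Large gaps.** The counterexamples use an unknown diffusivity and unequal gaps. We do not decide what happens at large equal gaps, or at large gaps with known diffusivity.
- **Approximate steps.** Implementations replace the transition density by an Euler–Maruyama approximation. We have not bounded the resulting bias, and Corollary 3.4 gives no rate in the sample size.

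## A Appendix: short-time estimates

We work on one interval, shifted to $[0,\tau]$, with $\tau\le1$. The true density is smooth and bounded below, uniformly over all intervals.

**Lemma A.1.** Let $f=\psi_{\tau/2}$ and $z_t=\rho_t-P_t^\dagger\rho_0$. For small $\tau$,

$$\sup_{t\le\tau}\|z_t\|\le C([f]+|\delta|\tau^2),\qquad J_i\ge c[f]^2-C\delta^2\tau^5.$$

*Proof.* For vector fields, let $\|v\|_+^2=\tau^{-1}\|v\|^2+\|\nabla v\|^2$, and let $\|\cdot\|_-$ be the dual norm. Then $[f]=\|\nabla f\|_-$. Multiplication by a function $\sigma$ has norm at most $C\|\sigma\|_{C^1}$ for $\|\cdot\|_+$, and by duality for $\|\cdot\|_-$.

Put $S_t=e^{\nu t\Delta}$ and $K_t=\int_0^tS_s\,ds$. Their Fourier multipliers show that, for $0<t\le\tau$,

$$\|S_tv\|_+\le Ct^{-1}\|v\|_-,\qquad \|S_tv\|_+\le Ct^{-1/2}\|v\|,\qquad \|K_tv\|_+\le C\|v\|_-. \tag{A.1}$$

The multiplier of $K_\tau$ is bounded above and below by constant multiples of $(\tau^{-1}+|n|^2)^{-1}$.

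*Step 1: the size of $z$.* Write $\rho_s\nabla\psi_s=\rho_s\nabla f+\delta j_s$, where $j_s=\rho_s\nabla\log(\rho_s/\rho_{\tau/2})$. By (2.6) and Duhamel's formula,

$$z_t=-\nabla\cdot\big(K_t(\rho_t\nabla f)+Y_t^1+\delta Y_t^2-Y_t^3\big), \tag{A.2}$$

where

$$Y_t^1=\int_0^tS_{t-s}\big((\rho_s-\rho_t)\nabla f\big)ds,\qquad Y_t^2=\int_0^tS_{t-s}j_s\,ds,\qquad Y_t^3=\int_0^tS_{t-s}(z_s\nabla V)\,ds.$$

Since $\|\rho_s-\rho_t\|_{C^1}\le C|t-s|$, estimate (A.1) gives

$$\|Y_t^1\|_+\le C\tau[f],\qquad \|Y_t^3\|_+\le C\sqrt\tau\sup_s\|z_s\|.$$

Also $\|\nabla\cdot Y_t^2\|\le C\tau^2$, because $\|j_s\|_{H^1}\le C\tau$. Take norms in (A.2), use $\|\nabla\cdot v\|\le\|v\|_+$, and absorb the term $Y^3$. This proves the first bound.

*Step 2: testing with $f$.* The map $s\mapsto S_{\tau-s}j_s$ vanishes at $\tau/2$ and has bounded second derivative in $H^1$. The midpoint rule gives $\|Y_\tau^2\|_{H^1}\le C\tau^3$, so $\|Y_\tau^2\|_+\le C\tau^{5/2}$. Pairing (A.2) with $f$ yields

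$$\langle f,z_\tau\rangle\ge\langle\nabla f,K_\tau(\rho_\tau\nabla f)\rangle-C\sqrt\tau\,[f]^2-C|\delta|\tau^{5/2}[f]. \tag{A.3}$$

We bound the main term by a Gårding-type argument. Let $v=K_\tau\nabla f$ and $\sigma=\sqrt{\rho_\tau}$. The main term equals $\langle\sigma^2v,K_\tau^{-1}v\rangle$. We have

$$K_\tau^{-1}=-\nu\Delta+\tau^{-1}R,$$

where $R$ has multiplier $\chi(\sqrt{\nu\tau}\,n)$ and $\chi(\xi)=|\xi|^2/(e^{|\xi|^2}-1)$. The function $\chi$ is Schwartz, so $R$ is convolution with a Schwartz kernel at scale $\sqrt{\nu\tau}$. As $\sigma$ is Lipschitz, $\|\sigma Rv-R(\sigma v)\|\le C\sqrt\tau\|v\|$. Moreover,

$$\langle\sigma^2v,-\Delta v\rangle=\|\nabla(\sigma v)\|^2-\int|\nabla\sigma|^2|v|^2.$$

Hence, for small $\tau$,

$$\langle\sigma^2v,K_\tau^{-1}v\rangle\ge\langle\sigma v,K_\tau^{-1}(\sigma v)\rangle-C\tau^{-1/2}\|v\|^2\ge(c-C\sqrt\tau)\|v\|_+^2\ge c[f]^2.$$

With (A.3) and Young's inequality, this gives $\langle f,z_\tau\rangle\ge c[f]^2-C\delta^2\tau^5$.

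*Step 3: duality.* Since $\|f\|_\infty\le C$, for $0\le s\le1$ we have

$$\log P_\tau e^{sf}\le sP_\tau f+Cs^2\big(P_\tau f^2-(P_\tau f)^2\big).$$

Let $\pi\propto e^{-V/\nu}$ be the invariant density of $\theta$. It is bounded above and below, so

$$\int\rho_0\big(P_\tau f^2-(P_\tau f)^2\big)\le C\int\pi f(1-P_{2\tau})f.$$

By the spectral theorem, the quadratic form on the right is nonnegative and at most $C\min\{\|f\|^2,\tau\|\nabla f\|^2\}$. Splitting $f$ at frequency $\tau^{-1/2}$ bounds it by $C[f]^2$. Now (2.5) with $g=sf$ gives $J_i\ge s\langle f,z_\tau\rangle-Cs^2[f]^2$. A small constant $s$ proves the second bound. ∎

**Lemma A.2.** For small $\tau$, we have $\displaystyle\iint m\Big|\nabla\log\frac m\rho\Big|^2\le C\tau^4$.

*Proof.* We construct an approximate solution of (2.2). Write $\mathcal H(u)=\partial_tu+Lu+\nu|\nabla u|^2$. Take $u=\psi/(2\nu)$ and $\xi=\mathcal H(u)|_{t=0}$. Since $r\ge6$, the function $\xi$ is bounded in $W^{4,\infty}$. Define

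$$\tilde\varphi=u-(t-\tau/2)\xi,\qquad \tilde m=\rho+\zeta,\qquad \zeta=\nu t(t-\tau)\nabla\cdot(\rho_0\nabla\xi).$$

For small $\tau$, the function $\tilde m_t$ is a probability density bounded below. It agrees with $m_t$ at $t=0$ and $t=\tau$.

Since $\mathcal H(u)$ is uniformly Lipschitz in time, $|\mathcal H(\tilde\varphi)|\le C\tau$. By (2.6),

$$\partial_t\tilde m=L^\dagger\tilde m-2\nu\nabla\cdot(\tilde m\nabla\tilde\varphi)+\nabla\cdot e,$$

where

$$e=2\nu(t-\tau/2)(\rho_0-\rho_t)\nabla\xi-\nu\nabla\zeta-\zeta\nabla V+2\nu\zeta\nabla\tilde\varphi,\qquad |e|\le C\tau^2.$$

Let $w=\varphi-\tilde\varphi$ and $I^2=\iint(m+\tilde m)|\nabla w|^2$. The drifts in the equations for $m$ and $\tilde m$ differ by $2\nu\nabla w+e/\tilde m$. Therefore

$$\frac d{dt}\mathrm{KL}(m\|\tilde m)=-\nu\int m\Big|\nabla\log\frac m{\tilde m}\Big|^2+\int m\Big(2\nu\nabla w+\frac e{\tilde m}\Big)\cdot\nabla\log\frac m{\tilde m}.$$

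Young's inequality gives

$$\sup_t\mathrm{KL}(m_t\|\tilde m_t)+\iint m\Big|\nabla\log\frac m{\tilde m}\Big|^2\le C(I^2+\tau^5). \tag{A.4}$$

As in the uniqueness argument of [10], the equations for the two pairs also give

$$\frac d{dt}\int w(m-\tilde m)=\nu\int(m+\tilde m)|\nabla w|^2-\int(m-\tilde m)\mathcal H(\tilde\varphi)+\int\nabla w\cdot e.$$

The left side integrates to zero over $[0,\tau]$. By Pinsker's inequality and (A.4),

$$\nu I^2\le C\tau^2\sup_t\|m_t-\tilde m_t\|_{L^1}+C\tau^{5/2}I\le C\tau^2(I+\tau^{5/2}).$$

Thus $I\le C\tau^2$. The claim follows from (A.4) and $|\nabla\log(\tilde m/\rho)|\le C\tau^2$. ∎

**Lemma A.3.** Let $\mathsf d=\mathsf d(x,y)$ be the distance on the torus, and let $\lambda=1/\nu$. With constants depending only on $d$ and $\Theta$,

$$|\partial_\nu\log p_\tau^\theta|\le C\Big(1+\frac{\mathsf d^2}\tau\Big),\qquad -\partial_\lambda^2\log p_\tau^\theta\ge c-C\tau-C\mathbf 1_{\{\mathsf d>1\}}.$$

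For every probability measure $\gamma$ on $\mathbb T^d\times\mathbb T^d$ with first marginal $\mu$,

$$\int\mathsf d^4\,d\gamma\le C\tau\big(\tau+\mathrm{KL}(\gamma\|\mu\otimes p_\tau^\theta)\big).$$

*Proof.* Lift the process to $\mathbb R^d$. Girsanov's theorem and Itô's formula give

$$p_\tau^\theta(x,y)=\Big(\frac{\pi\lambda}\tau\Big)^{d/2}\exp\Big(-\frac{\lambda\mathsf d^2}{4\tau}-\frac{\lambda(V(y)-V(x))}2\Big)\sum_{z\in y-x+2\pi\mathbb Z^d}e^{-\lambda a_z+\ell_z(\lambda)}. \tag{A.5}$$

Here $a_z=(|z|^2-\mathsf d^2)/(4\tau)\ge0$, and

$$\ell_z(\lambda)=\log\mathbb E\exp\Big(-\tau\int_0^1\Big(\frac\lambda4|\nabla V|^2-\frac12\Delta V\Big)\big(x+sz+\sqrt{2\tau/\lambda}\,\beta_s\big)\,ds\Big),$$

where $\beta$ is a standard Brownian bridge. The exponent is bounded by $C\tau$. Its first two $\lambda$-derivatives are bounded by $C\tau(1+\sup_s|\beta_s|)^2$. Hence $|\ell_z|+|\ell_z'|+|\ell_z''|\le C\tau$.

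Let $w_z$ be the probability weights proportional to the summands in (A.5). Some $a_z$ vanishes, so $w_z\le Ce^{-\lambda a_z}$. It follows that

$$\sum_zw_za_z^2\le C\sum_{z:\,a_z>0}e^{-\lambda a_z/2}\le C\tau+C\mathbf 1_{\{\mathsf d>1\}}.$$

Indeed, the middle sum is bounded for $\tau\le1$. If $\mathsf d\le1$, each of its terms has $|z|\ge2\pi-1$, and the sum is $O(e^{-c/\tau})$. The derivative bounds now follow from

$$\partial_\lambda\log p_\tau^\theta=\frac d{2\lambda}-\frac{\mathsf d^2}{4\tau}-\frac{V(y)-V(x)}2+\sum_zw_z(\ell_z'-a_z),$$

$$\partial_\lambda^2\log p_\tau^\theta=-\frac d{2\lambda^2}+\sum_zw_z\ell_z''+\operatorname{Var}_w(\ell_z'-a_z).$$

Formula (A.5) also gives $p_\tau^\theta\le C\tau^{-d/2}e^{-\mathsf d^2/(4\nu_+\tau)}$. Since $\mathsf d$ is bounded, a small constant $c_0>0$ satisfies

$$e^{c_0\mathsf d^4/\tau}\le1+\frac{c_0\mathsf d^4}\tau e^{\mathsf d^2/(8\nu_+\tau)}.$$

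Thus $\int p_\tau^\theta(x,y)e^{c_0\mathsf d^4/\tau}dy\le1+C\tau$ for every $x$. The Donsker–Varadhan inequality, applied to $c_0\mathsf d^4/\tau$, gives the moment bound. ∎
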